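# POLYHEDRAL REDUCTION AND METRIC ENTROPY OF MULTI-COMPOSED CONVEX FUNCTIONS WITH BIVARIATE PIECES OR BOUNDED WIDTH, WITH AN APPLICATION TO LOCATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex functions on $\mathbb R^n$ that are composed from affine functions of the input and monotone, convex, lower semicontinuous pieces of $k\ge2$ variables. The composition must be defined and bounded on a cube, but the pieces obey no qualification condition and no Lipschitz bound. Suppose that $k=2$, or that the layers have bounded width. We prove that relative accuracy $\varepsilon$ is retained on an inner part of the cube when each piece is replaced by about $(n/\varepsilon)^{k/2}$ of its affine minorants; the depth costs only a polylogarithmic factor. In the same cases, for fixed $n\ge k$ and width at least two, we determine up to logarithms the metric entropy of compositions of $N$ pieces and the number of pieces needed to approximate Lipschitz strongly convex functions. A finite $\varepsilon$-subdifferential formula, accurate to a prescribed tolerance, is applied to location problems with nested monotonic gauges.

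**Keywords.** Location problems; Metric entropy; Multi-composed convex functions; Polyhedral approximation; $\varepsilon$-Subdifferential.

## 1. INTRODUCTION

A multi-composed convex function has the form $g\circ h_1\circ\cdots\circ h_p$, where the layers are convex and the outer ones are monotone. Such functions occur in facility location and entropy optimization [1, 2], and in machine learning as input convex neural networks [3].

Grad, Wanka, and Wilfer [2] computed their $\varepsilon$-subdifferential under a qualification condition. Laghdir, Dali, and Moustaid [1] replaced that condition by a passage to the limit along sequences of approximate subgradients of the layers. Their approach raises a quantitative question. How many affine minorants of each layer are needed to describe the composition to a given accuracy, and how does this number grow with the depth $p$?

For one Lipschitz convex function of $k$ variables, the answer is of order $\varepsilon^{-k/2}$ [4, 5], which is also the order of the metric entropy [6]. Compositions are commonly linearized piece by piece [7, 8]. For $1$-Lipschitz layers, the usual propagation of errors requires accuracy $\varepsilon/p$ in each layer, hence $(p/\varepsilon)^{k/2}$ minorants. Larger Lipschitz constants multiply along the chain.

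Entropy estimates for superpositions, from Vitushkin's work on Hilbert's thirteenth problem [9] to compositional models in statistics [10], likewise rest on regularity bounds for the pieces. Continuity alone is not enough, by Kolmogorov's superposition theorem [11]. The recent depth lower bounds for convex networks in [12, 13] concern fixed piecewise linear operations rather than arbitrary convex pieces.

We show that convexity and monotonicity can take the place of regularity bounds, and that errors need hardly accumulate. Consider compositions that are defined and bounded on a cube in $\mathbb R^n$, with lower semicontinuous pieces of $k\ge2$ variables. Assume **either that $k=2$, with an arbitrary architecture, or that the layers have bounded width**. Then the following statements hold.

1. Up to a power of $\log 2p$, a list of $(n/\varepsilon)^{k/2}$ affine minorants per piece gives relative accuracy $\varepsilon$ on an inner part of the cube (Theorem 3.1).
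2. For fixed $n\ge k$ and width at least two, the uniformly bounded compositions of $N$ pieces have entropy $\min\{N\varepsilon^{-k/2},\varepsilon^{-n/2}\}$ on an inner cube, up to logarithms (Theorem 4.1).
3. In the same range, approximating all Lipschitz strongly convex functions with given constants takes $\varepsilon^{-(n-k)/2}$ pieces, up to logarithms (Theorem 4.2).

The third statement answers a quantitative convex version of Hilbert's thirteenth problem. For $k\ge3$ and unrestricted width, our bound on the number of minorants has an extra factor $p^{(k-2)/4}$, and we do not know whether it is necessary.

The proof normalizes each intermediate function by a Jensen gap. This turns the multipliers of the chain rule into the transition probabilities of a Markov chain, and the error is then controlled by the total variation of a bounded martingale. Two auxiliary ideas come from earlier work. Lemma 3.1 is an anisotropic form of the construction in [4, 5] and of the $\varepsilon$-kernels in [14]. Lemma 3.2 adapts the random restriction argument for bounded-width branching programs [15, 16, 17].

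Section 2 introduces the model. Section 3 proves the polyhedral reduction, and Section 4 treats entropy and approximation. Section 5 gives the finite $\varepsilon$-subdifferential formula and the application to location problems.

## 2. PRELIMINARIES

Throughout, $k\ge2$, $|\cdot|$ is the Euclidean norm, and
$$Q:=[-1,1]^n,\qquad D:=\{x\in\mathbb R^n:\|x\|_1\le 1/6\}.$$
We write $\partial_\varepsilon$ for the $\varepsilon$-subdifferential, $\delta_C$ for the indicator function of $C$, and $N_C^\varepsilon:=\partial_\varepsilon\delta_C$.

A *gate* is a proper, convex, and lower semicontinuous function $\varphi:\mathbb R^k\to\mathbb R\cup\{+\infty\}$ that is componentwise nondecreasing on $\operatorname{dom}\varphi$. It may ignore some variables. A *$k$-ary scheme* with $N$ gates is a recursion
$$y_0:=0,\qquad y_j:=\varphi_j(u_j),\qquad u_j:=\big(y_{b(j,i)}+\ell_{j,i}\big)_{i=1}^k\quad(j=1,\dots,N),$$
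where the $\varphi_j$ are gates, $0\le b(j,i)<j$, and the $\ell_{j,i}$ are affine functions on $\mathbb R^n$. Its *output* is $F:=y_N$. The scheme is *defined* at $x$ if $u_j(x)\in\operatorname{dom}\varphi_j$ for all $j$. Each $y_j$ is convex on every convex set on which the scheme is defined. The points $u_j(x)$ may all lie on the boundary of $\operatorname{dom}\varphi_j$, where $\varphi_j$ need not have any subgradient.

The *depth* is the largest number of gates on a path that moves from each $j$ to some $b(j,i)$. The *width* is at most $w$ if the gates can be arranged in layers of at most $w$ gates, each reading only $y_0$ and the preceding layer. The value $w=\infty$ means that no condition is imposed. A scheme of width $w$ is a multi-composition of mappings on $\mathbb R^n\times\mathbb R^w$, ordered by $\{0\}\times\mathbb R^w_+$, that leave $x$ unchanged.

**Remark 2.1.** Any Lipschitz convex function $\psi$ of $k$ affine functions of $x$ can be fed into a gate. Indeed, $\psi(u)+L\sum_iu_i$ is nondecreasing for large $L$, and the added term is removed by the next $\ell_{j,i}$.

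A *cut* of $\varphi_j$ is a vector $c=(c_0,\dots,c_k)$ such that $c_1,\dots,c_k\ge0$ and $c(u):=c_0+\sum_ic_iu_i\le\varphi_j(u)$ for all $u$. Its *slack* is
$$e_{j,c}(x):=y_j(x)-c(u_j(x))\ge0 .$$
Thus $(c_1,\dots,c_k)$ is an $e_{j,c}(x)$-subgradient of $\varphi_j$ at $u_j(x)$.

A scheme is *polyhedral* if each gate is given as the maximum of a finite list of cuts. Nonempty finite sets $S_j$ of cuts determine the polyhedral *reduced scheme* with gates $\max_{c\in S_j}c$. We denote its functions by $\tilde y_j$ and its output by $\tilde F$. By induction, $\tilde y_j\le y_j$ wherever the original scheme is defined.

**Lemma 2.1.** *If a scheme is defined on $Q$, then it has reduced schemes whose outputs increase to $F$ pointwise on $Q$ and uniformly on $D$.*

*Proof.* Let $\varphi$ be a gate. Every $v_1\in\operatorname{ri}\operatorname{dom}\varphi$ minimizes $\varphi$ on $v_1+\mathbb R^k_+$. By the polyhedral sum rule [18, Theorem 23.8], $\varphi$ has a nonnegative subgradient at $v_1$, so some cut is exact there.

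Let $v\in\operatorname{dom}\varphi$ and $v_s:=v+s(v_1-v)$. A cut that is exact at $v_s$, where $0<s\le1/2$, satisfies
$$c(v)=2c(v_s)-c(v_{2s})\ge2\varphi(v_s)-\varphi(v_{2s}).$$
The right side tends to $\varphi(v)$ as $s\downarrow0$, because $\varphi$ is continuous on the segment. Hence, on $\operatorname{dom}\varphi$, the function $\varphi$ is the supremum of a sequence of cuts that is dense in the set of all its cuts.

Keep the first $r$ cuts at every gate. Induction on $j$ gives $\tilde y_j\uparrow y_j$ on $Q$ as $r\to\infty$. Dini's theorem gives uniform convergence on $D$. □

Let $\mu$ and $\mu'$ be the uniform probability measures on $Q$ and on $\frac n{n+1}Q$. Put $d\mu_x(z):=(1+3\langle x,z\rangle)\,d\mu(z)$. Writing $\mu(y)$ for an integral, we define
$$\nu_x(y):=\mu_x(y)-y(x),\qquad \nu:=\nu_0,\qquad \rho(y):=\mu(y)-\mu'(y).$$
These linear functionals vanish on affine functions.

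**Lemma 2.2.** *Let $x\in D$, let $y$ be convex on $\mathbb R^n$, and let $e\ge0$ be continuous. Then*
$$\tfrac12\nu(y)\le\nu_x(y)\le\tfrac32\nu(y),\qquad 0\le\frac{\nu(y)}{n+1}\le\rho(y)\le\nu(y),$$
$$\tfrac12\mu(e)\le\mu_x(e)\le\tfrac32\mu(e),\qquad|\rho(e)|\le2\mu(e).$$

*Proof.* On $2D$, the measure $\mu_x$ is a probability measure with barycenter $x$. Hence $x\mapsto\nu_x(y)$ is concave and nonnegative there. For $x\in D$, this gives $\nu_x\ge\nu/2$ and $\nu_x\le2\nu-\nu_{-x}\le3\nu/2$. Convexity gives
$$y(0)\le\mu'(y)\le\tfrac n{n+1}\mu(y)+\tfrac1{n+1}y(0).$$
The last two claims follow from $|3\langle x,z\rangle|\le1/2$ and $\mu'\le3\mu$. □

Now consider a polyhedral scheme. Applying $\nu_x$ and $\rho$ to the definition of the slack yields
$$\nu_x(y_j)=\sum_{i=1}^kc_i\,\nu_x(y_{b(j,i)})+\mu_x(e_{j,c})-e_{j,c}(x),\tag{2.1}$$
$$\rho(y_j)=\sum_{i=1}^kc_i\,\rho(y_{b(j,i)})+\rho(e_{j,c}).\tag{2.2}$$
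Call an index $j$ *flat* if $\nu(y_j)=0$; in particular, $0$ is flat. Call a listed cut *relevant* if its slack vanishes at some point of $D$. At such a point, (2.1) and Lemma 2.2 give
$$\mu(e_{j,c})+\sum_{i=1}^kc_i\,\nu(y_{b(j,i)})\le3\nu(y_j).\tag{2.3}$$
Consequently, for a relevant cut of a nonflat gate, the numbers
$$z_0(c):=\frac{\mu(e_{j,c})}{\nu(y_j)},\qquad z_i(c):=\frac{c_i\,\nu(y_{b(j,i)})}{\nu(y_j)}\quad(i=1,\dots,k)$$
belong to $[0,3]$, however large the coefficients $c_i$ are.

## 3. POLYHEDRAL REDUCTION OF MULTI-COMPOSED CONVEX FUNCTIONS

In this section, the constants implied by $\lesssim$ depend only on $k$. We need two lemmas.

**Lemma 3.1.** *Let $\mathscr C\subseteq\mathbb R^{k+1}$ be finite and nonempty, and let $V$ be a space of linear forms with $\dim V\le k-1$. For a linear form $\theta$, put*
$$\operatorname{osc}\theta:=\max_{\mathscr C}\theta-\min_{\mathscr C}\theta,\qquad d(\theta):=\inf_{\theta_0\in V}\operatorname{osc}(\theta-\theta_0).$$
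*For $R\ge1$ and $\eta\in(0,1]$, there is a nonempty set $S\subseteq\mathscr C$ such that $\#S\lesssim\log(2R)\,R^{(k-2)/2}\eta^{-k/2}$ and*
$$\min_S\theta\le\min_{\mathscr C}\theta+\eta\Big(d(\theta)+\frac{\operatorname{osc}\theta}R\Big)\quad\text{for all }\theta.$$

*Proof.* We may assume that $\mathscr C$ affinely spans $\mathbb R^{k+1}$. Otherwise, identify its affine hull with $\mathbb R^r$, work with $\mathscr C\times\{0,1\}^{k+1-r}$, and project the selected set back. We may also assume that $0\in\mathscr C$ and $\dim V=k-1$.

Now $\operatorname{osc}$ is a norm. By John's theorem, we can choose coordinates in which
$$|\theta|\le\operatorname{osc}\theta\le\sqrt{k+1}\,|\theta|,\qquad V=\mathbb R^{k-1}\times\{0\}.$$
The dual coordinates of the points of $\mathscr C$ are then bounded by $\sqrt{k+1}$. Let $\theta'$ consist of the last two coordinates of $\theta\ne0$. It suffices to obtain the error $\eta\,m(\theta)$, where
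$$m(\theta):=\max\{\|\theta'\|_\infty,\|\theta\|_\infty/R\}.$$

Rescale $\theta$ so that $1\le m(\theta)<2$ and $\|\theta\|_\infty=T$ is a power of two with $1\le T<2R$. Some coordinate of $\theta$ equals $\pm T$. If it is one of the last two, then $T=1$. Fix $T$, that coordinate, and its sign; there are $\lesssim\log(2R)$ choices. The other $k$ coordinates satisfy $|\theta_i|\le2T_i$, where two of the numbers $T_i$ equal $1$ and the rest equal $T$.

For each such $\theta$, choose a minimizer $c(\theta)\in\mathscr C$. Using the $k$ free coordinates, set
$$\Phi(\theta):=\big(T_i^{-1/2}\theta_i-T_i^{1/2}c_i(\theta)\big)_i\in\mathbb R^k,$$
which is a rescaled Minty parametrization. Since $-ab\le(a-b)^2/4$, two such forms satisfy
$$\theta(c(\tilde\theta))-\theta(c(\theta))\le-(\theta-\tilde\theta)\big(c(\theta)-c(\tilde\theta)\big)\le\tfrac14|\Phi(\theta)-\Phi(\tilde\theta)|^2 .$$
We have $|\Phi_i|\lesssim T_i^{1/2}$. Hence the range of $\Phi$ is covered by $\lesssim T^{(k-2)/2}\eta^{-k/2}$ cubes of diameter $\sqrt\eta$. For every cube that meets the range, choose one preimage $\tilde\theta$ and put $c(\tilde\theta)$ in $S$. □

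**Lemma 3.2.** *Let $X_0,\dots,X_p$ be a finite Markov chain, possibly inhomogeneous, with $X_0$ deterministic. Let $f$ take values in $[0,1]$, and put $M_t:=\mathbb E[f(X_p)\mid X_0,\dots,X_t]$. If each $X_t$ takes at most $W$ values, then*
$$\sum_{t=1}^p\mathbb E|M_t-M_{t-1}|\le\min\big\{\sqrt p,\ (23L)^{W-1}\big\},\qquad L:=1+4\log p.$$

*Proof.* Call the left side the *variation*, and put $d_t:=M_t-M_{t-1}$. The bound $\sqrt p$ follows from orthogonality of the $d_t$ and the Cauchy–Schwarz inequality. Let $U_W$ be the supremum of the variation over such chains with at most $p$ steps. Then $U_1=0$. Let $W\ge2$.

Write $X_t=\xi_t(X_{t-1})$, where the $\xi_t$ are random self-maps of $\{1,\dots,W\}$ and all values $\xi_t(a)$ are independent. Let $\chi_t$ be the indicator that $\xi_t$ is not injective, and put $q_t:=\mathbb E\chi_t$. We first claim that
$$\sum_{r<t\le s}q_t\le L\quad\Longrightarrow\quad\sum_{r<t\le s}\mathbb E|d_t|\le8L\,\mathbb E|M_s-M_r|+\frac2p.\tag{3.1}$$
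Condition on $\xi_1,\dots,\xi_{t-1}$ and on $\xi_t(a)$ for $a\ne X_{t-1}$. Then $d_t$ has mean zero. It is constant on $\{\chi_t=0\}$, since at most one value of $\xi_t(X_{t-1})$ makes $\xi_t$ injective. Therefore $\mathbb E|d_t|\le2\mathbb E(|d_t|\chi_t)$.

The process $Z_t:=|M_t-M_r|$ is a submartingale for the filtration of the maps, and $|d_t|\le Z_t+Z_{t-1}$. Thus
$$\mathbb E|d_t|\le2\mathbb E(Z_s\chi_t)+2q_t\mathbb EZ_s.$$
For $\chi:=\sum_{r<t\le s}\chi_t$, we have $\mathbb E\exp\chi\le\exp(2L)$, so $\mathbb P(\chi>3L)\le\exp(-L)\le p^{-2}$. Summation proves (3.1).

Next, include each time in a random set $I$, independently with probability $1/2$, and freeze the maps $\xi_t$ for $t\in I$. This gives a new chain. For fixed $I$ and $t\notin I$, the increment $d_t$ is the conditional expectation of the new increment given $\xi_1,\dots,\xi_t$. Hence the original variation is at most twice the expected variation of the new chain.

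Call $t$ *narrow* if $t\in I$ and $\chi_t=1$. These events are independent and have probabilities $q_t/2$. Except on an event of probability at most $1/p$, every time interval with $\sum q_t>4\log p$ contains a narrow time. This follows from a union bound over the shortest such interval for each left endpoint. The exceptional event contributes at most $1$ to the expected variation.

Outside that event, cut the time axis after each narrow time. Then (3.1) applies to every block of the new chain. Observed at time $0$ and at the narrow times, this chain takes at most $W-1$ values at a time. Allowing for the last block, its variation is at most $8L(U_{W-1}+1)+2$. Consequently,
$$U_W+1\le16L(U_{W-1}+1)+7\le23L(U_{W-1}+1),$$
and induction completes the proof. □

We can now prove the reduction theorem. Put
$$\sigma(p,w):=\min\big\{\sqrt p,\ (23(1+4\log p))^{w+1}\big\},\qquad\sigma(p,\infty):=\sqrt p.$$

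**Theorem 3.1.** *Consider a $k$-ary scheme of depth at most $p$ and width at most $w\le\infty$ that is defined on $Q$. Let $\Omega>0$ satisfy $\sup_QF-\inf_QF\le\Omega$. For every $\varepsilon\in(0,1]$, there are sets $S_j$ of cuts of $\varphi_j$ with*
$$\#S_j\lesssim(\log2p)^{k+2}\,\sigma(p,w)^{(k-2)/2}\Big(\frac n\varepsilon\Big)^{k/2}\tag{3.2}$$
*such that the reduced scheme satisfies $0\le F-\tilde F\le\varepsilon\Omega$ on $D$. In particular, the dependence on $p$ is polylogarithmic if $k=2$ or if $w$ is bounded.*

*Proof.* It suffices to prove, for polyhedral schemes and with $S_j$ chosen among the listed cuts, that
$$F-\tilde F\le\tfrac34\varepsilon\,\nu(F)\quad\text{on }D.\tag{3.3}$$
Indeed, the outputs $F_r$ from Lemma 2.1 satisfy $\nu(F_r)\to\nu(F)\le\Omega$ by monotone convergence. We may therefore apply (3.3) to $F_r$ for large $r$.

Write $\sigma:=\sigma(p,w)$. The number $\eta\in(0,1]$ will be fixed in Step 4.

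*Step 1: selection of the cuts.* At a flat gate, keep one relevant cut. By (2.3), its slack vanishes on $Q$, and it has positive coefficients only at flat inputs. By induction, $\tilde y_j=y_j$ on $Q$ for every flat $j$.

At a nonflat gate, divide the relevant cuts into classes according to the dyadic intervals containing $z_i(c)+1/p$, $i=0,\dots,k$. There are $\lesssim(\log2p)^{k+1}$ classes, and two cuts in the same class satisfy
$$z_i(c')\le2z_i(c)+1/p\qquad(i=0,\dots,k).\tag{3.4}$$
Choose $i_0\in\{1,\dots,k\}$ with $b(j,i_0)$ nonflat, if there is such an index, and arbitrarily otherwise. Let $V$ be spanned by the coordinates $c_i$ with $i\notin\{0,i_0\}$. Apply Lemma 3.1 to each class with $R=\sigma$, and let $S_j$ be the union of the selected sets. Then
$$\#S_j\lesssim(\log2p)^{k+2}\sigma^{(k-2)/2}\eta^{-k/2}.\tag{3.5}$$

*Step 2: the error at one gate.* Fix $x\in D$. For nonflat $b$, put $r_b:=\rho(y_b)/\nu_x(y_b)$, so that $1/(3n)\le r_b\le2$ by Lemma 2.2. For flat $b$, put $r_b:=0$ and note that $\rho(y_b)=\nu_x(y_b)=0$.

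Let $j$ be nonflat, abbreviate $b_i:=b(j,i)$, and let $\mathscr C$ be a class containing a cut with zero slack at $x$. The function $\theta(c):=e_{j,c}(x)/\nu(y_j)$ is affine in $c$, and its minimum on $\mathscr C$ is zero. Subtracting (2.2) from $r_j$ times (2.1) gives
$$r_je_{j,c}(x)=\sum_ic_i\,\nu_x(y_{b_i})(r_j-r_{b_i})+r_j\mu_x(e_{j,c})-\rho(e_{j,c}).$$
Hence
$$\operatorname{osc}\theta\lesssim n\max_{c\in\mathscr C}\Big(z_0(c)+\sum_{i=1}^kz_i(c)|r_j-r_{b_i}|\Big).$$

We also have $d(\theta)\lesssim n\max_{\mathscr C}z_0$. If all inputs are flat, this follows directly from (2.1). Otherwise, use (2.2) to eliminate $c_{i_0}$ from (2.1). Up to a constant and an element of $V$, the slack $e_{j,c}(x)$ then equals
$$\mu_x(e_{j,c})-r_{b_{i_0}}^{-1}\rho(e_{j,c}),$$
whose absolute value is at most $8n\,\mu(e_{j,c})$.

By Lemma 3.1 and (3.4), some cut $s=s(j)\in S_j\cap\mathscr C$ therefore satisfies
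$$t_j:=\frac{e_{j,s}(x)}{\nu_x(y_j)}\lesssim n\eta\Big(z_0(s)+\frac1p+\frac1\sigma\sum_{i=1}^kz_i(s)|r_j-r_{b_i}|\Big).\tag{3.6}$$
Moreover, $t_j\le8$ by (2.1), (2.3), and Lemma 2.2.

*Step 3: a Markov chain.* For nonflat $j$, define
$$P_{j,i}:=\frac{s_i\,\nu_x(y_{b_i})}{(1+2t_j)\,\nu_x(y_j)}.$$
For every index $b$, put $m_b^\pm:=\frac12\pm\frac{r_b}8\ge\frac14$. Form the combinations $\frac12(2.1)\pm\frac18(2.2)$ for the cut $s$. Since $\frac12\mu_x(e_{j,s})\pm\frac18\rho(e_{j,s})\ge0$, we obtain
$$\sum_iP_{j,i}\,m^\pm_{b_i}\le\frac{m_j^\pm+t_j/2}{1+2t_j}\le m_j^\pm.$$

Consider the chain that moves from $j$ along its $i$-th input to $b_i$ with probability $P_{j,i}$, and to one of two absorbing states $\pm$ with probabilities $m_j^\pm-\sum_iP_{j,i}m_{b_i}^\pm$. These probabilities sum to one. The chain never enters a flat index and is absorbed within $p$ steps.

Give $m^+$ the value $1$ at the state $+$ and the value $0$ at the state $-$. Along the chain, $m^+$ is then a martingale with values in $[0,1]$. Started from any gate, the chain has at most $w+2$ possible states at each time. By Lemma 3.2, the variation of this martingale is at most $\sigma$.

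By (2.1), the probability of absorption from $j$ is
$$a_j=\frac{t_j+\mu_x(e_{j,s})/\nu_x(y_j)}{1+2t_j}.$$
Since $t_j\le8$, Lemma 2.2 gives $a_j\ge z_0(s)/51$ and $P_{j,i}\ge z_i(s)/51$. Thus (3.6) yields a constant $K=K(k)\ge1$ such that
$$t_j\le Kn\eta\Big(a_j+\frac1p+\frac1\sigma\sum_iP_{j,i}|m_j^+-m_{b_i}^+|\Big).$$
Each of the three terms in parentheses has expected sum at most $1$ along the chain. Hence, from every starting gate, the expected sum of the $t_j$ is at most $3Kn\eta$.

*Step 4: propagation of the errors.* Take $\eta:=\varepsilon/(12Kn)$, so that (3.5) gives (3.2). For nonflat $j$, let
$$\Delta_j:=\frac{y_j(x)-\tilde y_j(x)}{\nu_x(y_j)}\ge0.$$
Put $\Delta_j:=0$ for flat $j$, and $\Delta:=\max_j\Delta_j$. Since $s(j)\in S_j$,
$$y_j(x)-\tilde y_j(x)\le e_{j,s}(x)+\sum_is_i\big(y_{b_i}(x)-\tilde y_{b_i}(x)\big).$$
It follows that
$$\Delta_j\le t_j+(1+2t_j)\sum_iP_{j,i}\Delta_{b_i}\le(1+2\Delta)t_j+\sum_iP_{j,i}\Delta_{b_i}.$$
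Iteration along the chain gives $\Delta\le(1+2\Delta)\varepsilon/4$, whence $\Delta\le\varepsilon/2$. Since $\nu_x(F)\le\frac32\nu(F)$, this proves (3.3). □

**Remark 3.1.** For $n\ge k$, the exponent $k/2$ is already necessary for a single strongly convex gate. The theorem transfers to any cube by an affine change of variable. By taking unions of the sets $S_j$ over a finite cover, it extends to any compact subset of $\operatorname{int}Q$, with a constant that also depends on that subset.

## 4. METRIC ENTROPY AND APPROXIMATION BY CONVEX SUPERPOSITIONS

In this section, implied constants may depend on $n$, $k$, and $w$. Let $\mathscr M_N^{k,w}$ be the set of outputs of $k$-ary schemes with at most $N$ gates and width at most $w$ that are defined on $2Q$ and satisfy $|F|\le1$ there. The entropy $H(\varepsilon,\mathscr F)$ is the logarithm of the least number of sets of diameter at most $2\varepsilon$ in $C(Q)$ that cover $\mathscr F$.

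We use Bronshtein's theorem [6]: a uniformly bounded and uniformly Lipschitz family of convex functions on $Q$ has entropy $O(\varepsilon^{-n/2})$.

**Lemma 4.1.** *Let $0<\varepsilon\le1/2$. Consider the polyhedral $k$-ary schemes with at most $T$ listed cuts in total and with $|F|\le5$ on $Q$. Their outputs can be divided into $\exp(O(T\log(T/\varepsilon)))$ families of diameter at most $\varepsilon$ in $C(D)$.*

*Proof.* For $x\in D$, put $v_j(x):=\nu_x(y_j)/\nu(y_j)\in[\frac12,\frac32]$ if $j$ is nonflat, and $v_j:=1$ otherwise. For nonflat $j$, identity (2.1) gives
$$v_j(x)=\min_{c\text{ relevant}}\Big(\sum_{i=1}^kz_i(c)\,v_{b(j,i)}(x)+\alpha_c(x)\Big),\qquad\alpha_c(x):=\frac{\mu_x(e_{j,c})}{\nu(y_j)}.\tag{4.1}$$
Every term here is nonnegative. The function $\alpha_c$ is affine, with coefficients bounded by $9$. Furthermore,
$$F(x)=\mu_x(F)-\nu(F)\,v_N(x),$$
where $0\le\nu(F)\le10$ and $x\mapsto\mu_x(F)$ is affine with coefficients bounded by $15$.

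Record the indices $b(j,i)$, the flat gates, and the number of relevant cuts at each gate. Since $N\le T$, there are $\exp(O(T\log2T))$ possibilities. Also record each of the $O(T)$ bounded parameters above to within $\tau$.

Suppose that two schemes have the same record, and that $v_b'\le\gamma v_b$ for all $b<j$, where $\gamma\ge1$. Using the cut that attains the minimum in (4.1), we get
$$v_j'\le\gamma v_j+\tfrac32(k+1)\tau\le\gamma\big(1+3(k+1)\tau\big)v_j.$$
Thus $v'_N\le(1+3(k+1)\tau)^Tv_N$, and the same holds with the two schemes exchanged. Taking $\tau$ to be a sufficiently small multiple of $\varepsilon/T$ proves the lemma. □

For $k\le n$, write $x=(x',x'')\in\mathbb R^k\times\mathbb R^{n-k}$.

**Lemma 4.2.** *Let $\psi_1,\dots,\psi_r$ be convex and Lipschitz on $[-2,2]^k$, and let $\ell_1,\dots,\ell_r$ be affine on $\mathbb R^n$. On $2Q$, the function $\max_t(\psi_t(x')+\ell_t(x))$ is the output of a $k$-ary scheme of width $2$ with $2r$ gates.*

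*Proof.* Use Remark 2.1 for the $\psi_t$. Put $V_1:=\psi_1+\ell_1$ and $V_t:=\max\{V_{t-1},\psi_t+\ell_t\}$. The layers are $\{\psi_1\},\{V_1,\psi_2\},\dots,\{V_{r-1},\psi_r\},\{V_r\}$. □

The next two theorems hold under the following assumption:
$$2\le k\le n,\qquad w\ge2,\qquad\text{and}\qquad k=2\ \text{ or }\ w<\infty.\tag{A}$$

**Theorem 4.1.** *Assume* (A)*. There is $a=a(k,w)$, with $a=5$ if $k=2$, such that for all $N\ge2$ and $0<\varepsilon\le1/(25n)$,*
$$\min\{N\varepsilon^{-k/2},\varepsilon^{-n/2}\}\lesssim H(\varepsilon,\mathscr M_N^{k,w})\lesssim\Big(\log\frac1\varepsilon\Big)^a\min\{N\varepsilon^{-k/2},\varepsilon^{-n/2}\}.$$

*Proof.* Let $F\in\mathscr M_N^{k,w}$. Theorem 3.1, with $p=N$ and $\Omega=2$, provides a reduced scheme with $0\le F-\tilde F\le\varepsilon/2$ on $D$ and with
$$T\lesssim N(\log2N)^{k+2}\sigma(N,w)^{(k-2)/2}\varepsilon^{-k/2}$$
cuts in total. For $z\in Q$, we have $\tilde F(z)\le1$ and $\tilde F(z)\ge2\tilde F(0)-\tilde F(-z)\ge-5$. Hence Lemma 4.1 applies.

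The same argument works on each translate $x_0+D$ with $x_0\in Q$, and $O(1)$ such translates cover $Q$. Intersecting the resulting families gives
$$H(\varepsilon,\mathscr M_N^{k,w})\lesssim N\,\sigma(N,w)^{(k-2)/2}\,\varepsilon^{-k/2}\big(\log(N/\varepsilon)\big)^{k+3}.\tag{4.2}$$
Under (A), this is the required upper bound when $N\le\varepsilon^{-(n-k)/2}$. For larger $N$, use Bronshtein's theorem, since convex functions bounded by $1$ on $2Q$ are uniformly Lipschitz on $Q$.

For the lower bound, put $h:=5\sqrt{n\varepsilon}$ and $Z:=h\mathbb Z^n\cap[0,1]^n$. For nonempty $S\subseteq Z$, define
$$F_S(x):=\frac1{5n}\max_{z\in S}\big(2\langle z,x\rangle-|z|^2\big)=\frac{|x|^2-\operatorname{dist}(x,S)^2}{5n}.\tag{4.3}$$
These functions are convex, $1$-Lipschitz, and bounded by $1$ on $2Q$. Any two of them differ by at least $h^2/(5n)=5\varepsilon$ at a point of $Z$.

Let $Z_0$ be the union of $\lfloor N/2\rfloor$ slices of $Z$ on which $z''$ is constant, or all of $Z$ if there are fewer slices. By Lemma 4.2, $F_S\in\mathscr M_N^{k,w}$ for every nonempty $S\subseteq Z_0$. Since $\#Z_0\gtrsim\min\{Nh^{-k},h^{-n}\}$, the lower bound follows. □

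Let $\mathscr S$ be the set of functions $|x|^2+f_0(x)$ with $f_0$ convex and $1$-Lipschitz on $2Q$. Let $N_{k,w}(\varepsilon)$ be the least $N$ such that every $f\in\mathscr S$ is within $\varepsilon$, uniformly on $2Q$, of the output of a $k$-ary scheme defined on $2Q$ with at most $N$ gates and width at most $w$. The gates and the architecture may depend on $f$ and $\varepsilon$.

**Theorem 4.2.** *Assume* (A)*. For $0<\varepsilon\le1/(25n)$,*
$$\varepsilon^{-(n-k)/2}\Big(\log\frac1\varepsilon\Big)^{-a}\lesssim N_{k,w}(\varepsilon)\lesssim\varepsilon^{-(n-k)/2}.$$

*Proof.* Suppose that $N\ge2$ gates suffice. Approximate each function $|x|^2+F_S$, with $F_S$ from (4.3) and $S\subseteq Z$. The approximants are $3\varepsilon$-separated on $Q$ and bounded by $B:=4n+2$ on $2Q$. Dividing their last gates by $B$ shows that $H(\varepsilon/B,\mathscr M_N^{k,w})\gtrsim\varepsilon^{-n/2}$. Theorem 4.1 now gives the lower bound.

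Conversely, let $f=|\cdot|^2+f_0\in\mathscr S$. For $\beta\in\mathbb R^{n-k}$, the function
$$\psi_\beta(x'):=\min_{z\in[-2,2]^{n-k}}\big(f(x',z)-\langle\beta,z\rangle\big)$$
is convex and Lipschitz. Given $x\in2Q$, choose $x^*\in\partial f_0(x)$ with $|x^*|\le1$, and put $\beta^*:=(x^*)''+2x''\in[-5,5]^{n-k}$. Then
$$f(x',z)\ge f(x)+\langle\beta^*,z-x''\rangle+|z-x''|^2,$$
and therefore
$$f(x)-\tfrac14|\beta-\beta^*|^2\le\psi_\beta(x')+\langle\beta,x''\rangle\le f(x).$$
Take the maximum over a $\sqrt\varepsilon$-net of $[-5,5]^{n-k}$ and apply Lemma 4.2. □

**Remark 4.1.** Estimate (4.2) also holds for $k\ge3$ and $w=\infty$. In that case it gives only $N_{k,\infty}(\varepsilon)\gtrsim\varepsilon^{-2(n-k)/(k+2)}$, up to logarithms, and we have not determined the exact exponent. The upper bound in Theorem 4.2 uses strong convexity.

**Remark 4.2.** An input convex ReLU network with $T$ nonzero weights is a polyhedral binary scheme with $O(T)$ cuts. By Lemma 4.1 and (4.3), approximating all $1$-Lipschitz convex functions on $2Q$ requires $T\gtrsim\varepsilon^{-n/2}/\log(1/\varepsilon)$, at any depth and with arbitrarily large weights. For unconstrained ReLU networks, in contrast, great depth can double the exponent of the approximation rate on Lipschitz functions [19].

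## 5. FINITE $\varepsilon$-OPTIMALITY CONDITIONS FOR LOCATION PROBLEMS WITH MONOTONIC GAUGES

We first express Theorem 3.1 as a subdifferential formula. Given finite nonempty sets $S_j$ of cuts, let $\Lambda$ consist of the families $\lambda_{j,c}\ge0$, $c\in S_j$, satisfying
$$\sum_{c\in S_N}\lambda_{N,c}=1,\qquad\sum_{c\in S_b}\lambda_{b,c}=\sum_{(j,i):\,b(j,i)=b}\ \sum_{c\in S_j}\lambda_{j,c}\,c_i\quad(1\le b<N).$$
Downward induction on $b$ shows that $\Lambda$ is a nonempty compact polytope. Define the affine function
$$L_\lambda:=\sum_{j,c}\lambda_{j,c}\Big(c_0+\sum_{i=1}^kc_i\ell_{j,i}\Big).$$
The equations of $\Lambda$ cancel the intermediate functions, so that
$$F(x)-L_\lambda(x)=\sum_{j,c}\lambda_{j,c}\,e_{j,c}(x).\tag{5.1}$$
For a closed convex set $C\subseteq D$ and $\bar x\in C$, put
$$\mathscr G_\varepsilon(\bar x):=\bigcup\Big\{\nabla L_\lambda+N_C^\gamma(\bar x):\ \lambda\in\Lambda,\ \gamma\ge0,\ \gamma+\sum_{j,c}\lambda_{j,c}e_{j,c}(\bar x)\le\varepsilon\Big\}.$$

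**Theorem 5.1.** *Under the assumptions of Theorem 3.1, let $S_j$ be the sets obtained for the accuracy $\eta\in(0,1]$. For every closed convex $C\subseteq D$, every $\bar x\in C$, and every $\varepsilon\ge0$,*
$$\mathscr G_\varepsilon(\bar x)\subseteq\partial_\varepsilon(F+\delta_C)(\bar x)\subseteq\mathscr G_{\varepsilon+\eta\Omega}(\bar x).$$

*Proof.* The first inclusion follows from (5.1) and the nonnegativity of the slacks.

Apply (5.1) to the reduced scheme. At any given point, $\lambda$ can be chosen to be supported on cuts that are active in that scheme. Hence $\tilde F=\max_{\lambda\in\Lambda}L_\lambda$. If $x^*\in\partial_\varepsilon(F+\delta_C)(\bar x)$, then
$$\min_{x\in C}\max_{\lambda\in\Lambda}\big(L_\lambda(x)-\langle x^*,x-\bar x\rangle\big)\ge F(\bar x)-\varepsilon-\eta\Omega.$$
By the minimax theorem, one $\lambda\in\Lambda$ works for all $x\in C$. Thus
$$\langle x^*-\nabla L_\lambda,x-\bar x\rangle\le\gamma:=\varepsilon+\eta\Omega-\big(F(\bar x)-L_\lambda(\bar x)\big),\qquad x\in C.$$
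Taking $x=\bar x$ shows that $\gamma\ge0$, and (5.1) completes the proof. □

**Remark 5.1.** Unlike the sequential approach of [1], Theorem 5.1 is finite-dimensional, requires $F$ to be finite around $C$, and has the tolerance $\eta\Omega$. In return, one finite list of cuts, of the size (3.2), serves all $C$, $\bar x$, $x^*$, and $\varepsilon$.

Now let $x\in\mathbb R^n$ collect the positions of several facilities in $\mathbb R^d$, where $d\ge2$. Consider
$$(\mathscr{LP})\qquad\inf_{x\in C}F_q(x),\qquad F_0:=0,\quad F_i(x):=\Gamma_i\big(F_{i-1}(x),\,f_i(g_i(B_ix))\big),$$
where, for $i=1,\dots,q$,

- $B_i:\mathbb R^n\to\mathbb R^d$ is affine, for instance the displacement of a facility from a demand point or from another facility;
- $g_i$ is a finite gauge on $\mathbb R^d$, possibly asymmetric or with an unbounded unit ball;
- $f_i:\mathbb R_+\to\mathbb R_+$ is convex, continuous, and nondecreasing;
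- $\Gamma_i$ is a finite monotonic gauge on $\mathbb R^2$.

Nested gauges of this kind include the Weber, minimax, and weighted $\ell_r$ criteria. Let $C$ be nonempty, compact, and convex. After a change of scale, we may assume that $C\subseteq D$. Let $\Omega>0$ bound the oscillation of $F_q$ on $Q$.

**Theorem 5.2.** *For every $\eta\in(0,1]$, there is a list of at most*
$$K(d)\,q\,(\log2q)^{3d-2}\,(n/\eta)^{d/2}$$
*cuts, where $K(d)$ depends only on $d$, with the following property. If $\bar x\in C$ is an $\varepsilon$-optimal solution of $(\mathscr{LP})$, then there exist $\lambda\in\Lambda$ and $\gamma\ge0$ such that*
$$-\nabla L_\lambda\in N_C^\gamma(\bar x),\qquad\gamma+\sum_{j,c}\lambda_{j,c}\,e_{j,c}(\bar x)\le\varepsilon+\eta\Omega.$$
*Conversely, these conditions imply that $\bar x$ is $(\varepsilon+\eta\Omega)$-optimal.*

*Proof.* Represent $g_i\circ B_i$ by a gate as in Remark 2.1. Extend $f_i$ and the restriction of $\Gamma_i$ to $\mathbb R^2_+$ by $+\infty$; these are gates as well. Place the three gates in the layers $i$, $i+1$, and $i+2$, respectively. This gives an everywhere defined $d$-ary scheme with $3q$ gates, width $3$, depth at most $q+2$, and output $F_q$.

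Since $\sigma(q+2,3)=O((\log2q)^4)$, estimate (3.2) gives the stated number of cuts. The conclusion follows from Theorem 5.1 with $x^*=0$. □
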